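# Degree-Correlated Random Graphs with the Expected Degrees and the Limiting Spectrum of the Chung-Lu Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Preciado and Rahimian expressed the limiting spectral moments of a Chung-Lu random graph in terms of its expected degrees. We study the converse of their theorem. Suppose that the average degree diverges sublinearly, that the expected degrees are of comparable size, and that their rescaled distribution converges to one with a positive Hölder continuous density on an interval. We construct a random graph with independent edges that has exactly the same expected degrees and exactly the same limiting spectral distribution as the Chung-Lu graph, but in which the degrees of adjacent nodes remain dependent in the limit. Its matrix of edge probabilities has rank at most five and is entrywise within a factor $1\pm\varepsilon$ of the Chung-Lu matrix. Rank two cannot achieve this. For the same degree distributions, we also find all linear statistics of the joint degree distribution that the Chung-Lu moments determine. Apart from the marginals, there is only one: Newman's assortativity coefficient. The results apply to exponential degree profiles and to power laws with a fixed ratio of maximum to average degree.

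## 1 INTRODUCTION

How much of the structure of a large network can be read from its eigenvalues? A common way to approach this question is to compare the observed spectrum with that of a null model having the same degrees. The standard null model is that of Chung and Lu [2], in which the degrees at the two ends of an edge are asymptotically independent. Preciado and Rahimian [1] found closed formulas for all the moments of its limiting spectral distribution, and named statistical tests of network structure as one motivation. This raises a converse question. If a random graph obeys every one of these formulas, must it be free of degree correlations?

The forward problem is by now well understood. The Chung-Lu limit is the free multiplicative convolution of the degree distribution with the semicircle law [3], and the same limit holds for the configuration model with diverging degrees [4]. For more general independent edges, the limit is described by tree densities or by a self-consistent equation [5]–[9]. Degree correlations typically change the spectral density, as shown by replica calculations [10] and by simulations [11], although they need not change the exponent of its tail [12].

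Much less is known about when two ensembles share a spectrum. Fractionally isomorphic kernels do, because all their tree densities agree [13]. For the same reason they have the same joint degree distribution, so they do not bear on our question. Matching finitely many moments does not settle it either, since the question involves infinitely many nonlinear constraints. We know of no earlier degree-correlated ensemble with independent edges that has both the degrees and the limiting spectrum of a Chung-Lu graph.

### 1.1 Main Contributions

We construct such ensembles for every limiting degree distribution that has a positive Hölder density on a compact subinterval of $(0,\infty)$. We then determine how much of a converse survives. The sixth moment forces Newman's assortativity coefficient [14] to vanish. We prove that all the other moments together force no further linear identity on the joint degree distribution. In the opposite direction, the converse does hold for two degree classes, for positive semidefinite kernels, and for kernels of rank two.

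Section 2 sets up the model and recalls the forward theory. Section 3 states the results, outlines the construction, and treats the cases in which the converse holds. Section 4 covers the degree distributions studied in [1], and Section 5 concludes. The main proofs are in Section 6.

## 2 BACKGROUND & MOTIVATION

### 2.1 Random Graphs with Given Expected Degrees

Let $w_1,\dots,w_n$ be expected degrees, depending on $n$. Put $\rho_n=1/\sum_i w_i$, and let $\omega_n=1/(n\rho_n)$ be their average. We consider graphs whose adjacency entries $\mathbf a_{ij}=\mathbf a_{ji}$, $i\le j$, are independent Bernoulli variables with means $p_{ij}$. Loops are allowed, as in [1]. The Chung-Lu model is $p_{ij}=\rho_nw_iw_j$. We write $\mathbf F_n$ for the empirical spectral distribution of $\mathbf A_n=\sqrt{n\rho_n}\,[\mathbf a_{ij}]$. The *joint degree distribution* is
$$\mathbf J_n=\rho_n\sum_{i,j}\mathbf a_{ij}\,\delta_{(w_i/\omega_n,\;w_j/\omega_n)} .$$
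We use the following assumptions.

**A1 (Sparse, with growing degrees):** $\omega_n\to\infty$ and $\omega_n=o(n)$.

**A2 (Convergent profile):** The numbers $w_i/\omega_n$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $\mu$.

**A3 (Regular density):** The distribution $\mu$ has mean one, is supported on $[a,b]$ with $0<a<b<\infty$, and has a strictly positive Hölder continuous density $\mu'$ on $[a,b]$.

### 2.2 Kernels and Their Spectra

A *kernel* is a bounded, symmetric, measurable function $W\ge0$ on $\Omega\times\Omega$ with total integral one, where $(\Omega,P)$ is a probability space. We also regard $W$ as an integral operator. We write $\langle f\rangle=\int f\,dP$ and $\langle f,g\rangle=\langle fg\rangle$. The degree function of $W$, and its deviation from the Chung-Lu form, are
$$d=W1,\qquad U=W-d\otimes d .$$
Note that $U1=0$. The degrees $(\mathbf D,\mathbf D')$ at the ends of a random edge have the law
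$$\mathbb E\,\psi(\mathbf D,\mathbf D')=\iint\psi\big(d(v),d(v')\big)\,W(v,v')\,dP(v)\,dP(v').$$
For a finite tree $T$, let $t(T,W)=\int\prod_{\{i,j\}\in T}W(v_i,v_j)\prod_i dP(v_i)$. Let $m_{2s}(W)$ be the sum of $t(T,W)$ over all rooted ordered trees with $s$ edges. An $n\times n$ matrix has tree densities defined in the same way, using the uniform measure on its indices. We need the following special case of [5, Theorem 3.2].

***Theorem 1 (Zhu).*** *Let $\mathbf M_n$ be real symmetric matrices whose entries on and above the diagonal are independent and centered, have uniformly bounded variances, and are bounded by a deterministic $o(\sqrt n)$. Suppose that the tree densities of the matrix of variances converge to those of $W$. Then the spectral distribution of $\mathbf M_n/\sqrt n$ converges weakly, almost surely, to the symmetric distribution with even moments $m_{2s}(W)$.*

If $U=0$ and $d$ has law $\mu$, these are the moments found in [1]:
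$$m_{2s}(\mu)=\sum\frac2{s+1}\binom{s+1}{r_1,\dots,r_s}\Lambda_1^{r_1}\cdots\Lambda_s^{r_s},\qquad \Lambda_k=\int w^k\,d\mu . \tag{1}$$
The sum is over nonnegative integers with $\sum r_j=s+1$ and $\sum jr_j=2s$. We denote the corresponding compactly supported distribution by $F_\mu$.

We call a kernel *$\mu$-cospectral* if $d$ has law $\mu$ and $m_{2s}(W)=m_{2s}(\mu)$ for every $s$.

## 3 MAIN RESULTS

***Theorem 2 (Correlated Graphs with the Chung-Lu Spectrum).*** *Assume A1 to A3, and let $\varepsilon>0$. For all large $n$ there is a symmetric matrix of probabilities $[p_{ij}]$, of rank at most five, with the following properties.*

*(a) $\sum_jp_{ij}=w_i$ for every $i$.*

*(b) $|p_{ij}/(\rho_nw_iw_j)-1|\le\varepsilon$ for all $i,j$.*

*(c) Almost surely, $\mathbf F_n$ converges weakly to $F_\mu$.*

*(d) Almost surely, $\mathbf J_n$ converges weakly to the law of a pair $(\mathbf D,\mathbf D')$ with $\operatorname{Cov}(\mathbf D^2,\mathbf D')<0$.*

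The next theorem identifies the linear statistics that (1) does determine.

***Theorem 3 (Only Assortativity Is Determined).*** *Assume A3, and let $\psi$ be a bounded symmetric Borel function on $[a,b]^2$. Then $\mathbb E\,\psi(\mathbf D,\mathbf D')$ has the same value for all $\mu$-cospectral kernels if and only if*
$$\psi(w,w')=\alpha\,ww'+f(w)+f(w')\quad\text{almost everywhere}, \tag{2}$$
*for some constant $\alpha$ and bounded function $f$.*

*If (2) fails, then for every $\varepsilon>0$ some $\mu$-cospectral kernel of rank at most seven, with $|U|\le\varepsilon$, gives a value different from the Chung-Lu one.*

Under A1 and A2 these kernels are also realized by graphs with exactly the prescribed expected degrees (Lemma 5).

The joint degree laws of $\mu$-cospectral kernels form a convex set. Indeed, the disjoint union of $W_1/p$ and $W_2/(1-p)$, on spaces of mass $p$ and $1-p$, averages both the tree densities and the joint degree laws. Now take any $N$ statistics that are linearly independent modulo the functions (2). By Theorem 3, their attainable values lie in no hyperplane, so they form a set with nonempty interior in $\mathbb R^N$. Thus an infinite-dimensional family of joint degree laws shares the Chung-Lu degrees and spectrum.

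### 3.1 Proof Outline

We give each node a vector $c$ in addition to its degree, and perturb the Chung-Lu kernel by a term of low rank. Lemma 2 reduces all the identities (1) to one requirement: the critical value of an explicit function of finitely many variables must vanish identically in a spectral parameter $x$. This function is affine in the distribution of the vectors $c$.

We first insert a small population of nodes that creates the desired correlation. This produces an error, analytic in a disc in the $x$-plane. We cancel it with nodes whose resolvent entries, continued analytically in $x$, have a conjugate pair of poles on a circle inside that disc. Choosing how many nodes to place at each angle is a Fourier problem. It can be solved with nonnegative weights and without changing the degree distribution (Lemma 3).

The correction leaves a quadratically smaller error on a slightly smaller disc, and we repeat (Lemma 4). Newton iteration on shrinking domains is the classical device of Kolmogorov and Moser; see [17].

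### 3.2 Cases in Which the Converse Holds

The following proposition does not need A3. Its first assertion reflects the known expression of assortativity through walks of length three [15].

***Proposition 1 (Rigidity).*** *Let $W$ be a $\mu$-cospectral kernel.*

*(i) $\operatorname{Cov}(\mathbf D,\mathbf D')=0$ and $\operatorname{Cov}(\mathbf D^2,\mathbf D')=-\frac12\|Ud\|_2^2$.*

*(ii) $\mathbf D$ and $\mathbf D'$ are independent if $\mu$ is supported on at most two points, if $W$ is positive semidefinite, or if $W$ has rank at most two.*

*Proof:* Listing the trees with three and four edges gives
$$m_6(W)=2\Lambda_3+3\langle d,Wd\rangle,\qquad m_8(W)=2\Lambda_4+8\langle d^2,Wd\rangle+4\|Wd\|_2^2 .$$
Substitute $Wd=\Lambda_2d+Ud$ and compare with the case $U=0$. We get $\langle d,Ud\rangle=0$, and then $8\langle d^2,Ud\rangle+4\|Ud\|_2^2=0$. Since $\operatorname{Cov}(\mathbf D^j,\mathbf D'^k)=\langle d^j,Ud^k\rangle$, this proves (i).

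For (ii) it suffices to show that $Ud^k=0$ for all $k$. If $d$ takes at most two values, every $d^k$ is an affine function of $d$. Then (i) gives $Ud=0$, and we are done.

In the other two cases $U$ is semidefinite. If $W$ is positive semidefinite, this follows from the Cauchy-Schwarz inequality. If $W$ has rank at most two, then $U$ has rank at most one, because $\ker U\supset\ker W\oplus\mathbb R1$.

Suppose that $k\ge1$ is least with $Ud^k\ne0$. In a tree with $2k+1$ edges, expand each factor $W$ as $d\otimes d+U$. A vertex that meets exactly one $U$-edge and $j$ other edges contributes $Ud^j$, which vanishes if $j<k$. Each component of the forest of $U$-edges has at least two such vertices, and their other edges are distinct. Hence the only nonzero terms containing $U$ come from the double star with $U$ on its central edge and $k$ leaves at each end. It follows that $m_{4k+2}(W)-m_{4k+2}(\mu)$ is a positive multiple of $\langle d^k,Ud^k\rangle$. This is nonzero because $U$ is semidefinite, a contradiction. $\square$

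## 4 EXPONENTIAL AND POWER-LAW DEGREES

The exponential profile of [1, Section 4] has $w_i=\Delta_ne^{-\alpha\mathbf x_i}$, with independent uniform $\mathbf x_i\in[0,1]$. For fixed $\alpha>0$, its rescaled degrees almost surely have a limiting density proportional to $1/w$ on a compact interval. The power-law sequence of [1, Section 5], with exponent $\beta>2$ and a fixed ratio of maximum to average degree, has a limiting density proportional to $w^{-\beta}$ on a compact interval. Both satisfy A2 and A3. Thus, under A1, their limiting spectra are also produced by degree-correlated graphs with the same expected degrees.

Spearman's rank correlation is a widely used alternative to Newman's coefficient [16]. It is an affine function of $\mathbb E\,V(\mathbf D)V(\mathbf D')$, where $V(w)=\int_a^w y\,d\mu(y)$. The function $V(w)V(w')$ has the form (2) exactly when $V$ is affine, that is, when $\mu'(w)$ is proportional to $1/w$. So among distributions satisfying A3, the Chung-Lu spectrum forces Spearman's coefficient to vanish only for the exponential profile, where it coincides with Newman's. For each of the power laws above, it can be nonzero.

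## 5 CONCLUSIONS

For degree distributions satisfying A3, the moment formulas of [1] do not characterize the absence of degree correlations. Among linear statistics of the joint degree distribution, they determine only the assortativity coefficient beyond the marginals.

These statements concern the limiting spectral distribution. Outlying eigenvalues and finite-size fluctuations may still distinguish the ensembles. The correlations we construct are small, but they do not vanish as $n\to\infty$. The least rank of a correlated cospectral kernel is three, four or five, and we have not determined which.

## 6 PROOF OF MAIN RESULTS

We assume A3 throughout.

### 6.1 A Family of Kernels with Degree Distribution $\mu$

Put $L=(b-a)/4$ and $u_0=(a+b)/2$. We always write
$$u=u_0+L(x+1/x),\qquad w=u_0+Lt,\qquad t=2\cos\theta,\quad\theta\in[0,\pi].$$
The first formula maps $0<|x|<1$ onto $\mathbb C\setminus[a,b]$, and $u-w=\frac Lx(1-tx+x^2)$. For bounded $f$, define
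$$\mathcal Cf(x)=\int\frac{f(w)}{u-w}\,d\mu(w),\qquad G(x)=\int\frac{w}{u-w}\,d\mu(w).$$
The function $G/x$ is analytic and has no zeros in the unit disc. This is because $G$ is the Cauchy transform of a probability measure on $[a,b]$.

***Lemma 1 (Prescribed Transforms).*** *There are uniformly bounded Borel functions $g_k$, $k\ge1$, with $\mathcal Cg_k=x^k$. There are bounded Borel functions $e_1,e_2$ with $\mathcal Ce_k=x^kG$.*

*Proof:* Take $g_k=\sin(k\theta)/(\pi\mu'(w))$. The first claim follows from the expansion $(u-w)^{-1}=\sum_{j\ge1}x^j\sin(j\theta)/(L\sin\theta)$ and from $|dw|=2L\sin\theta\,d\theta$.

For the second, multiply the integrals representing $G$ and $x^k$, and use
$$\frac1{(u-w)(u-y)}=\frac1{w-y}\Big(\frac1{u-w}-\frac1{u-y}\Big).$$
Truncated Hilbert transforms converge in $L^2$, so we obtain $x^kG=\mathcal Ce_k$ with
$$e_k(w)\mu'(w)=w\mu'(w)\cos k\theta+\frac{\sin k\theta}{\pi}\;\mathrm{p.v.}\!\int_a^b\frac{y\mu'(y)}{w-y}\,dy .$$
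By Hölder continuity, the principal value is $w\mu'(w)\log\frac{w-a}{b-w}+O(1)$. Also $\sin k\theta=O\big(\sqrt{(w-a)(b-w)}\big)$. Hence $e_k$ is bounded. $\square$

Expanding at $u=\infty$, we find
$$\int g_k\,d\mu=L\,1_{\{k=1\}},\qquad\int e_k\,d\mu=0,\qquad\int we_k\,d\mu=L\,1_{\{k=1\}}. \tag{3}$$

Let $e_3$ be any bounded Borel function with $\int e_3\,d\mu=0$, possibly zero, and put $e=(e_1,e_2,e_3)$. Fix $\eta\in(0,1/20]$ so small that
$$20L\eta\,\|e\|_\infty\le\min(\varepsilon,a^2).$$
From now on, constants may depend on $\mu$, $e_3$ and $\eta$.

A *label* is a pair $(w,c)\in[a,b]\times\mathbb R^3$ with $|c|\le10L\eta$. For a finite positive measure $\xi$ on labels, let $\|\xi\|$ be the least constant such that its $w$-marginal $\xi^w$ is at most $\|\xi\|\mu$. Call $\xi$ *balanced* if $\|\xi\|<\infty$ and $\int c\,d\xi=0$.

If $\xi$ is balanced and $\|\xi\|\le1$, give the set of labels the probability measure $P=\xi+(\mu-\xi^w)\otimes\delta_0$, and define
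$$W_\xi\big((w,c),(w',c')\big)=ww'+c\cdot e(w')+e(w)\cdot c' . \tag{4}$$
Since $c$ and $e$ have mean zero, $d(w,c)=w$, which has law $\mu$. By the choice of $\eta$, we have $W_\xi\ge0$ and $|U|\le\varepsilon$. The rank of $W_\xi$ is at most seven, and at most five if $e_3=0$.

### 6.2 A Criterion for Equality of All Moments

Let $X=(H,K)\in\mathbb C^3\times\mathbb C^3$, with dot products taken bilinearly. Define
$$q_{w,c}(x,X)=1-tx+x^2-\frac xL\big(c\cdot H+e(w)\cdot K\big)=\frac xL\big(u-w-c\cdot H-e(w)\cdot K\big).$$
Put $\sigma=\sqrt{1+2H\cdot K}$, and set
$$S_0(x,X)=\int\log\frac{u-w-e(w)\cdot K}{u-\sigma w}\,d\mu,\qquad \Psi_\xi(x,X)=\int\log\frac{q_{w,c}(x,X)}{q_{w,0}(x,X)}\,d\xi .$$
Both functions are analytic near $(0,0)$. The logarithms are the branches that vanish at $x=0$.

***Lemma 2 (Vanishing Critical Value).*** *Let $\xi$ be balanced with $\|\xi\|\le1$, and let $S=S_0+\Psi_\xi$. Suppose that $X(x)$ is analytic near zero, that $X(0)=0$, and that $S$ and $\nabla_XS$ vanish at $(x,X(x))$ for all small $x$. Then $W_\xi$ is $\mu$-cospectral.*

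*Proof:* For any kernel $W$ and small $\zeta$, the equation $1/y=1-\zeta Wy$ has a unique bounded solution near $1$, by contraction. Decomposing an ordered tree at its root shows that $\langle y\rangle=\sum_sm_{2s}(W)\zeta^s$. This is the quadratic vector equation of [5], [8].

For small $x\ne0$, put
$$r=\frac1{u-d-c\cdot H-e\cdot K},\qquad\tilde r=\frac1{u-\sigma d},\qquad\tau=\frac{\langle d\tilde r\rangle}{\sigma}.$$
Then $S=\langle\log(\tilde r/r)\rangle$. The equations $\nabla_XS=0$ say that $\langle cr\rangle=\tau K$ and $\langle er\rangle=\tau H$. Differentiating $S(x,X(x))=0$ then gives $\partial_xS=0$, that is, $\langle r\rangle=\langle\tilde r\rangle$. On the other hand,
$$u\langle r\rangle-1=\langle dr\rangle+2\tau H\cdot K,\qquad u\langle\tilde r\rangle-1=\sigma^2\tau .$$
Therefore $\langle dr\rangle=\tau$, and so
$$W_\xi r=\tau\,(d+c\cdot H+e\cdot K),\qquad(d\otimes d)\,\tilde r=\tau\sigma d .$$

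It follows that $ur$ and $u\tilde r$ solve the quadratic vector equations of $W_\xi$ and $d\otimes d$, respectively, at the same point $\zeta=1/(\tau u^2)$. Both tend uniformly to $1$ as $x\to0$, and their averages agree. Since $\zeta\sim x/L$, the two moment series coincide. $\square$

For the unperturbed kernel, the critical point is
$$X_0(x)=(H^0(x),0),\qquad H^0=\frac{\mathcal Ce}{G}=\Big(x,\;x^2,\;\frac{\mathcal Ce_3}{G}\Big).$$
Indeed, on $K=0$ we have $S_0=0$ and $\nabla_KS_0=G\,(H-H^0)$. The Hessian of $S_0/x$ at $X_0(x)$ therefore has the form
$$A(x)=\begin{pmatrix}0&(G/x)I\\(G/x)I&*\end{pmatrix}. \tag{5}$$
Its inverse is bounded on $|x|\le1-\eta$.

For balanced $\xi$, the function $\Psi_\xi/x$ vanishes at $x=0$, where $S_0/x$ equals $(\sigma-1)/L$. Both vanish at $X=0$. Consequently, $X=0$ is a critical point of $(S_0+\Psi_\xi)/x$ at $x=0$. Moreover, for every analytic $X(x)$ with $X(0)=0$,
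$$S_0(x,X(x))=O(x^3),\qquad\Psi_\xi(x,X(x))=O(x^3). \tag{6}$$

### 6.3 The Linearized Problem

For power series with real coefficients, let
$$\|f\|_{R,k}=\sum_{m\ge0}(1+m)^k|f_m|R^m .$$
These are Banach algebra norms. For vectors we add the norms of the components. We only use radii $R\in[1-2\eta,1-\eta]$, and all constants are uniform in $R$.

Say that $X(x)$ is *admissible at radius $R$* if it has real coefficients, $X(0)=0$, and $\delta:=\|X-X_0\|_{R,5}\le\delta_*$. Here $\delta_*>0$ is a small constant, fixed in Lemma 3. Say that a label is *regular* for $(X,R)$ if
$$|q_{w,c}(x,X(x))|\ge\tfrac12(R-|x|)^2\qquad\text{for }|x|<R. \tag{7}$$
Since $|1-tx+x^2|\ge(1-|x|)^2\ge\eta^2$, there is $\kappa_0\in(0,10L\eta]$ such that all labels with $|c|\le\kappa_0$ are regular, provided that $\delta_*$ is small.

Small labels act almost linearly. Let $\gamma:[a,b]\to\mathbb R^3$ be bounded and Borel, let $0<\kappa\le\kappa_0$, and put $M=\|\gamma\|_\infty/\kappa$. Let $\xi_{\gamma,\kappa}$ be the image of $M\mu$ under $w\mapsto(w,\gamma(w)/M)$, or zero if $\gamma=0$. It has norm $M$, and $\int c\,d\xi_{\gamma,\kappa}=\int\gamma\,d\mu$. Define
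$$\Phi_\gamma=-H^0\cdot\mathcal C\gamma .$$
Decreasing $\kappa_0$ and $\delta_*$ if necessary, we can expand the logarithm in the Banach algebra. This gives
$$\big\|\Psi_{\xi_{\gamma,\kappa}}(\cdot,X)-\Phi_\gamma\big\|_{R,3}\le C(\kappa+\delta)\|\gamma\|_\infty, \tag{8}$$
with $C$ independent of $\kappa$.

The functions $\Phi_\gamma$ are analytic in the whole unit disc. To cancel errors that are analytic only in a smaller disc, we need further labels.

***Lemma 3 (Positive Corrections).*** *There are $\delta_*,C>0$ with the following property. Let $X$ be admissible at radius $R$, and let $\phi=O(x^3)$ satisfy $\|\phi\|_{R,3}<\infty$. Then there is a balanced measure $\xi$, carried by regular labels, such that*
$$\Psi_\xi(x,X(x))=\phi(x)\quad\text{for }|x|<R,\qquad\|\xi\|\le C\|\phi\|_{R,3}.$$

*Proof:* We may assume $\|\phi\|_{R,3}=1$. Below, errors of functions are measured in $\|\cdot\|_{R,3}$.

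*Step 1: Labels with prescribed zeros.* Put $\lambda=1/R$ and $Q_t=1-\lambda tx+\lambda^2x^2$. The zeros of $Q_t$ are $R\exp(\pm i\theta)$. Define
$$c^0(w)=L(\lambda-1)\,\big(\lambda t^2-\lambda-1,\;-\lambda^2t,\;0\big).$$
Direct multiplication shows that
$$q_{w,c^0(w)}(x,X_0(x))=Q_t(x)\,\big(1+(\lambda-1)tx\big). \tag{9}$$
Since $\eta\le1/20$, we have $|c^0|\le8L\eta$ and $|(\lambda-1)t|\le1/4$.

We now adapt these labels to $X$. Put $y=\lambda x$ and $P_j=\sin((j+1)\theta)/\sin\theta$, so that $|P_j|\le j+1$. For $m\ge2$,
$$y^m=Q_t\sum_{j=0}^{m-2}P_j\,y^{m-2-j}+P_{m-1}y-P_{m-2}.$$
Thus, when a series $f$ is divided by $Q_t$, the two coefficients of the remainder and the $\|\cdot\|_{R,3}$ norm of the quotient are at most $C\|f\|_{R,5}$, uniformly in $t$.

Set $c_3=0$, and require that $q_{w,c}(x,X(x))$ have remainder zero. This is a real linear system for $(c_1,c_2)$. When $X=X_0$, its columns are, up to the factors $-R^2/L$ and $-R^3/L$, the remainders of $y^2$ and $y^3$. In the basis $1,y$ these are $(-1,t)$ and $(-t,t^2-1)$, with determinant one.

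Hence, for small $\delta$, the system has a unique solution $c(w)=c^0(w)+O(\delta)$, which is Borel in $w$. It satisfies
$$q_{w,c(w)}(x,X(x))=Q_t(x)\,\big(1+(\lambda-1)tx+O(\delta)\big).$$
In particular, $(w,c(w))$ is a regular label. Since $q_{w,0}=1-tx+x^2+O(\delta)$, we get
$$\log\frac{q_{w,c(w)}}{q_{w,0}}=-2\sum_{m\ge1}\frac{\lambda^m-1}{m}\,x^m\cos m\theta+\log\big(1+(\lambda-1)tx\big)+O(\delta). \tag{10}$$

*Step 2: A nonnegative weight.* Let $\bar m\in\{0,1\}$ be the parity of $m$, and define
$$h(\theta)=\frac{\sin^2\theta}{\eta}-\sum_{m\ge3}\frac{m\,\phi_m}{\pi(\lambda^m-1)}\,(\cos m\theta-\cos\bar m\theta).$$
We have $|\cos m\theta-\cos\bar m\theta|\le\frac12m^2\sin^2\theta$ and $\lambda^m-1\ge\eta\lambda^m$. Hence $0\le h\le2\eta^{-1}\sin^2\theta$.

Let $\xi'$ be the image of $h(\theta)\,d\theta$ under $\theta\mapsto(w,c(w))$. Its $w$-marginal has the bounded density $h/(2L\sin\theta)$, so $\|\xi'\|\le C$. By (10) and orthogonality of the cosines,
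$$\Psi_{\xi'}(\cdot,X)=\phi+\chi+O(\delta).$$
Here $\chi$ is the sum of $\int_0^\pi\log(1+(\lambda-1)tx)\,h\,d\theta$ and a polynomial of degree at most two with bounded coefficients. It does not depend on $X$, and $\sum_m|\chi_m|\le C$.

Put $\bar c=\int_0^\pi c^0h\,d\theta$. When $X=X_0$ there is no error term, and the left side of (10) is $-c_1^0x^2/L+O(x^3)$. Therefore
$$\chi_0=\chi_1=0,\qquad\chi_2=-\bar c_1/L .$$

*Step 3: Removing $\chi$ and restoring balance.* Define
$$\gamma=\Big(\sum_{k\ge1}\chi_{k+1}g_k+\frac{\bar c_2}{L}g_2,\;\;-\frac{\bar c_2}{L}g_1,\;\;0\Big).$$
Lemma 1 and (3) give $\|\gamma\|_\infty\le C$, $\Phi_\gamma=-\chi$ and $\int\gamma\,d\mu=-\bar c$. Add to $\gamma$ the constant vector $\bar c-\int c\,d\xi'$, which is $O(\delta)$. Then $\xi''=\xi'+\xi_{\gamma,\kappa}$ is balanced and is carried by regular labels. By (8),
$$\|\Psi_{\xi''}(\cdot,X)-\phi\|_{R,3}\le C(\kappa+\delta),\qquad\|\xi''\|\le C/\kappa .$$

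Fix $\kappa$ and $\delta_*$ so that the first bound is at most $1/2$. The residual is $O(x^3)$ by (6), so the construction can be applied to it in turn. The resulting positive measures have geometrically decreasing norms, and their sum is the required $\xi$. $\square$

### 6.4 The Exact Solution

A *seed* is a balanced measure carried by labels with $|c|\le\kappa_0$. For a seed $\xi$, put $\Phi_\xi=\Psi_\xi(\cdot,X_0)$. With $R_0=1-\eta$, we have $\|\Phi_\xi\|_{R_0,3}\le C\|\xi\|$.

***Lemma 4 (Completion of a Seed).*** *For every seed $\xi_0$ of sufficiently small norm, there is a balanced $\xi_*$ such that $W_{\xi_0+\xi_*}$ is $\mu$-cospectral and*
$$\|\xi_*\|\le C\big(\|\Phi_{\xi_0}\|_{R_0,3}+\|\xi_0\|^2\big). \tag{11}$$

*Proof:* Put $R_j=1-2\eta+\eta2^{-j}$ and $R_j'=(R_j+R_{j+1})/2$. Cauchy's inequalities give
$$\|f\|_{R_j',k}\le C\,2^{(k+1)j}\sup_{|x|<R_j}|f|,\qquad k\le5. \tag{12}$$

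We construct balanced measures $\xi_j$, and analytic functions $X_j$ on $|x|<R_j$. Write $S_j=S_0+\sum_{i<j}\Psi_{\xi_i}$. The function $X_j$ will be admissible at radius $R_j'$, and $X_j(x)$ will be a critical point of $S_j(x,\cdot)/x$. Put
$$\Delta_j(x)=S_j(x,X_j(x)).$$
Then $\Delta_0=0$, and $\Delta_j=O(x^3)$ by (6).

The measure $\xi_0$ is given. For $j\ge1$, we obtain $\xi_j$ from Lemma 3 with $X=X_j$, $R=R_j'$ and $\phi=-\Delta_j$. By (12),
$$\|\xi_j\|\le C\,2^{4j}\sup_{|x|<R_j}|\Delta_j|\qquad(j\ge1). \tag{13}$$
We now construct $X_{j+1}$, assuming that
$$\sum_{i\le j}2^{10i}\|\xi_i\|\le\delta_1, \tag{14}$$
where $\delta_1$ is a small constant independent of $j$.

*Bounds near $X_j$.* Consider the tube
$$\mathcal T_j=\{(x,X):\ |x|<R_{j+1},\ |X-X_j(x)|<\nu4^{-j}\},$$
and let $\mathcal T_j'$ be the tube of half the radius. We fix $\nu>0$, independently of $j$, small enough for two purposes.

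First, $S_0/x$ is analytic on $\mathcal T_0$ and satisfies $\|A^{-1}\nabla_X^2(S_0/x)-I\|\le1/4$ there, with $A$ as in (5).

Second, consider the labels of $\xi_j$ and the labels $(w,0)$. By (7), they satisfy $|q_{w,c}(x,X_j(x))|\ge\eta^24^{-j}/32$ for $|x|<R_{j+1}$. Since $q_{w,c}$ is affine in $X$ with bounded coefficients, we can require that it changes by at most half of this lower bound as $X$ moves from $X_j(x)$ within $\mathcal T_j$.

The derivative of $q_{w,c}(x,X_j(x))$ is bounded, by admissibility. Integrating the logarithmic derivative from $x=0$ shows that $|\log q_{w,c}|\le C4^j$ on $\mathcal T_j$. The function $\Psi_{\xi_j}(x,X_j(x)+Y)$ vanishes at $x=0$ for each fixed $Y$. The Schwarz lemma therefore gives $|\Psi_{\xi_j}/x|\le C4^j\|\xi_j\|$ on $\mathcal T_j$. By Cauchy's inequalities,
$$|\nabla_X(\Psi_{\xi_j}/x)|\le C2^{4j}\|\xi_j\|,\qquad\|\nabla_X^2(\Psi_{\xi_j}/x)\|\le C2^{6j}\|\xi_j\|\qquad\text{on }\mathcal T_j'. \tag{15}$$

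*The new critical point.* Inductively, $\mathcal T_j'\subset\mathcal T_i'$ for $i\le j$. For small $\delta_1$, (14) and (15) thus give
$$\|A^{-1}\nabla_X^2(S_{j+1}/x)-I\|\le\tfrac12\qquad\text{on }\mathcal T_j' .$$
For each $|x|<R_{j+1}$, the map $X\mapsto X-A^{-1}\nabla_X(S_{j+1}/x)$ has Lipschitz constant at most $1/2$ on the closed ball of radius $\nu4^{-j-1}$ about $X_j(x)$. It moves the center by at most $C2^{4j}\|\xi_j\|$. By (14), this is less than half the radius when $\delta_1$ is small.

Let $X_{j+1}(x)$ be its fixed point. It is analytic in $x$. By uniqueness, it has real coefficients and $X_{j+1}(0)=0$. Moreover, $\mathcal T_{j+1}\subset\mathcal T_j'$, and
$$\sup_{|x|<R_{j+1}}|X_{j+1}-X_j|\le C2^{4j}\|\xi_j\|. \tag{16}$$
By (12), (14) and (16), $\|X_{j+1}-X_0\|_{R_{j+1}',5}\le C\delta_1$. So $X_{j+1}$ is admissible if $\delta_1$ is small.

*The new error.* Expand $S_{j+1}$ about its critical point $X_{j+1}$. Its Hessian is bounded, so (16) gives
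$$\Delta_{j+1}=\Delta_j+\Psi_{\xi_j}(\cdot,X_j)+O\big(2^{8j}\|\xi_j\|^2\big)\qquad\text{on }|x|<R_{j+1}. \tag{17}$$
For $j=0$, the first two terms add up to $\Phi_{\xi_0}$. For $j\ge1$, they cancel. By (13), there is $C_1\ge1$ such that
$$\|\xi_1\|\le C_1\big(\|\Phi_{\xi_0}\|_{R_0,3}+\|\xi_0\|^2\big),\qquad\|\xi_{j+1}\|\le C_12^{12j}\|\xi_j\|^2\quad(j\ge1).$$
The numbers $z_j=C_12^{12(j+1)}\|\xi_j\|$ satisfy $z_{j+1}\le z_j^2$ for $j\ge1$. If $\|\xi_0\|$ is small, then $z_1\le1/2$, and all partial sums of $\sum_{j\ge1}z_j$ are at most $2z_1\le C\|\xi_0\|$. This maintains (14) at every step. It also gives (11) for $\xi_*=\sum_{j\ge1}\xi_j$, and $\|\xi_0+\xi_*\|\le1$.

*The limit.* By (16), $X_j$ converges uniformly on $|x|<1-2\eta$ to an analytic $X$ with $X(0)=0$. By (17), $\Delta_j\to0$. On a fixed neighborhood of $(0,0)$ we have $|q_{w,c}-1|\le1/2$ for all labels. There $S_j$ converges uniformly, with its derivatives, to $S_0+\Psi_{\xi_0+\xi_*}$. Lemma 2 now applies. $\square$

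### 6.5 From Kernels to Graphs

***Lemma 5 (Realization).*** *Assume A1 to A3, and let $W_\xi$ be a $\mu$-cospectral kernel of the form (4), with $\eta$ sufficiently small. For large $n$, there are edge probabilities satisfying (a)–(c) of Theorem 2, for which $\mathbf J_n$ converges weakly, almost surely, to the joint degree law of $W_\xi$. Their matrix has rank at most seven, and at most five if $e_3=0$.*

*Proof:* Choose points $(d_i,c_i,f_i)$, $i\le n$, in the range of $(d,c,e(d))$, whose empirical distributions converge to its law under $P$. Almost every independent sample has this property. Order the points so that the $d_i$ are arranged in the same order as the $w_i$. Both $d_i$ and $w_i/\omega_n$ are bounded and have limiting distribution $\mu$, so $\frac1n\sum_i|d_i-w_i/\omega_n|\to0$.

Subtract from the vectors $c_i$ and $f_i$ their averages, which are $o(1)$. The empirical distribution of $(w_i/\omega_n,c_i,f_i)$ still converges to the law of $(d,c,e(d))$. Define
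$$p_{ij}=\frac{\omega_n}{n}\Big(\frac{w_iw_j}{\omega_n^2}+c_i\cdot f_j+f_i\cdot c_j\Big).$$
The first term is $\rho_nw_iw_j$, and the others have zero row sums. This proves (a), and the rank bound is clear. For small $\eta$ and large $n$, A2 gives (b) and $p_{ij}\ge0$. By A1, $\max p_{ij}\to0$.

Apply Theorem 1 to the entries $\sqrt{n/\omega_n}\,(\mathbf a_{ij}-p_{ij})$. They are $o(\sqrt n)$. Their variances $(n/\omega_n)p_{ij}(1-p_{ij})$ are bounded, and the tree densities of these variances converge to those of $W_\xi$. Restoring the mean is a perturbation of rank at most seven, which changes the spectral distribution function by at most $7/n$. This proves (c).

Finally, let $\psi$ be bounded and continuous. The mean of $\int\psi\,d\mathbf J_n$ tends to $\mathbb E\,\psi(\mathbf D,\mathbf D')$. The integral is a sum of independent terms of size $O(\rho_n)$, with total variance $O(\rho_n)$. Since $\rho_n=o(1/n)$, Bernstein's inequality and the Borel-Cantelli lemma give almost sure convergence. A countable family of functions $\psi$ suffices for weak convergence. $\square$

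*Proof of Theorem 2:* Take $e_3=0$. Let $\xi_0$ be a small positive multiple of
$$\mu\otimes\big(\delta_{(\kappa_0,0,0)}+\delta_{(-\kappa_0,0,0)}\big),$$
and complete it by Lemma 4. For the resulting kernel, (3) and (4) give
$$Ud=Lc_1+e(d)\cdot\langle cd\rangle .$$
Since $P\ge\xi_0$, the coordinate $c_1$ is not almost surely a function of $d$. Hence $Ud\ne0$, and Proposition 1(i) gives $\operatorname{Cov}(\mathbf D^2,\mathbf D')<0$. Lemma 5 completes the proof. $\square$

### 6.6 The Statistics Determined by the Spectrum

*Proof of Theorem 3:* The marginal law of $\mathbf D$ is always $w\,d\mu(w)$. So Proposition 1(i) shows that every statistic of the form (2) is determined.

Conversely, suppose that $\mathbb E\,\psi(\mathbf D,\mathbf D')$ takes its Chung-Lu value on all $\mu$-cospectral kernels of rank at most seven with $|U|\le\varepsilon$. We prove (2). Fix any bounded $e_3$ of mean zero, and put $\psi_e(w)=\int\psi(w,y)e(y)\,d\mu(y)$. For the kernel $W_\xi$, the deviation from the Chung-Lu value is
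$$I(\xi)=2\int c\cdot\psi_e(w)\,d\xi .$$
Constants may now depend on $\psi$, so that $|I(\xi)|\le C\|\xi\|$.

Apply Lemma 4 to a small multiple $\xi_0$ of a seed $\xi$. By hypothesis, $I(\xi_0)=-I(\xi_*)$. Letting the multiple tend to zero in (11), we obtain
$$|I(\xi)|\le C\|\Phi_\xi\|_{R_0,3}\qquad\text{for every seed }\xi .$$
For bounded $\gamma$ of mean zero, put $I(\gamma)=2\int\gamma\cdot\psi_e\,d\mu$. Apply the last inequality to the seed $\xi+\xi_{\gamma,\kappa}$, and let $\kappa\to0$. By (8),
$$|I(\xi)+I(\gamma)|\le C\|\Phi_\xi+\Phi_\gamma\|_{R_0,3}. \tag{18}$$

Let $\mathcal B$ be the Banach space of real series that are $O(x^3)$, with norm $\|\cdot\|_{R_0,3}$. The functions $\Phi_\gamma$, for $\gamma$ of mean zero, form a linear subspace of $\mathcal B$. It is dense, since $\Phi_{(g_k,0,0)}=-x^{k+1}$ for $k\ge2$. By (18) with $\xi=0$, there is a bounded linear functional $\ell$ on $\mathcal B$ such that $I(\gamma)=\ell(\Phi_\gamma)$. Letting $\Phi_\gamma$ tend to $-\Phi_\xi$ in (18) shows that also $I(\xi)=\ell(\Phi_\xi)$ for every seed.

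Now take $\xi=f\mu\otimes(\delta_{(\kappa,0,0)}+\delta_{(-\kappa,0,0)})$, with $f\ge0$ bounded. Then $I(\xi)=0$ and
$$\Phi_\xi=\int\log\Big(1-\frac{\kappa^2x^2}{(u-w)^2}\Big)f\,d\mu .$$
Divide by $\kappa^2$ and let $\kappa\to0$. We find that $\ell$ annihilates $x^2\int(u-w)^{-2}f\,d\mu$. By linearity, this holds for bounded $f$ of either sign. For $f=g_k$, the function is
$$-x^2\frac{d}{du}x^k=\frac{k\,x^{k+3}}{L(1-x^2)} .$$
Combining the cases $k$ and $k+2$ gives $\ell(x^{k+3})=0$ for every $k\ge1$. Thus $\ell$ is a multiple of the coefficient of $x^3$. The multiple is $\ell(x^3)=-I((g_2,0,0))$, which does not depend on $e_3$.

Finally, take $\gamma=(0,0,f)$, with $f$ bounded and of mean zero. Then
$$\Phi_\gamma=-\frac{x^3}{L^3}\int wf\,d\mu\int we_3\,d\mu+O(x^4).$$
The identity $I(\gamma)=\ell(\Phi_\gamma)$ becomes
$$\iint\big(\psi(w,y)-\alpha\,wy\big)f(w)\,e_3(y)\,d\mu(w)\,d\mu(y)=0,\qquad\alpha=-\frac{\ell(x^3)}{2L^3}.$$
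This holds for all bounded $f$ and $e_3$ of mean zero. Hence $\psi(w,y)-\alpha wy$ vanishes almost everywhere once it is centered in each variable. It is therefore a sum of a function of $w$ and a function of $y$, and symmetry gives (2). $\square$

## REFERENCES

[1] V. M. Preciado and M. A. Rahimian, "Moment-based spectral analysis of random graphs with given expected degrees," arXiv:1512.03489.

[2] F. Chung and L. Lu, "Connected components in random graphs with given expected degree sequences," *Ann. Comb.*, vol. 6, 2002.

[3] R. R. Nadakuditi and M. E. J. Newman, "Spectra of random graphs with arbitrary expected degrees," arXiv:1208.1275.

[4] A. Dembo, E. Lubetzky, and Y. Zhang, "Empirical spectral distributions of sparse random graphs," arXiv:1610.05186.

[5] Y. Zhu, "A graphon approach to limiting spectral distributions of Wigner-type matrices," arXiv:1806.11246.

[6] A. Chakrabarty, R. S. Hazra, F. den Hollander, and M. Sfragara, "Spectra of adjacency and Laplacian matrices of inhomogeneous Erdős-Rényi random graphs," *Random Matrices Theory Appl.*, vol. 10, 2021.

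[7] L. Avena, R. S. Hazra, and N. Malhotra, "Limiting spectra of inhomogeneous random graphs," arXiv:2312.02805.

[8] O. Ajanki, L. Erdős, and T. Krüger, "Quadratic vector equations on complex upper half-plane," *Mem. Amer. Math. Soc.*, vol. 261, 2019.

[9] X. Zhang, R. R. Nadakuditi, and M. E. J. Newman, "Spectra of random graphs with community structure and arbitrary degrees," arXiv:1310.0046.

[10] T. Rogers, C. Pérez Vicente, K. Takeda, and I. Pérez Castillo, "Spectral density of random graphs with topological constraints," arXiv:0910.3556.

[11] S. Jalan and A. Yadav, "Assortative and disassortative mixing investigated using the spectra of graphs," arXiv:1502.01374.

[12] S. N. Dorogovtsev, A. V. Goltsev, J. F. F. Mendes, and A. N. Samukhin, "Spectra of complex networks," arXiv:cond-mat/0306340.

[13] J. Grebík and I. Rocha, "Fractional isomorphism of graphons," *Combinatorica*, vol. 42, 2022.

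[14] M. E. J. Newman, "Assortative mixing in networks," *Phys. Rev. Lett.*, vol. 89, 208701, 2002.

[15] P. Van Mieghem, H. Wang, X. Ge, S. Tang, and F. A. Kuipers, "Influence of assortativity and degree-preserving rewiring on the spectra of networks," *Eur. Phys. J. B*, vol. 76, 2010.

[16] N. Litvak and R. van der Hofstad, "Degree-degree correlations in random graphs with heavy-tailed degrees," arXiv:1202.3071.

[17] E. Zehnder, "Generalized implicit function theorems with applications to some small divisor problems, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.
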